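\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{oss}[thm]{Remark}

\begin{document}
\title{Optimal consensus rates for the Hegselmann-Krause model with a large time delay and attractive-lacking interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hegselmann-Krause model for $N$ agents with all-to-all interaction, a constant time delay $\tau$, and a common weight $\alpha(t)\in[0,1]$ that can switch the interaction off. The influence function is continuous and lies between two fixed constants $0<\psi_*<K$. For every measurable weight, we prove that the diameter of the opinions decays exponentially in $\int_0^t\alpha$, with explicit constants independent of $N$. We then determine the worst possible asymptotic exponent over all non-integrable weights and all such influence functions. As $\tau\to\infty$, it is equivalent to $2\tau^{-1}e^{-K\tau}$ if $N=2$, and to $2\sqrt{eK/\tau}\,e^{-K\tau/2}$ if $N\ge3$. Continuous periodic weights attain these values asymptotically.
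\end{abstract}

\section{Introduction}
The Hegselmann-Krause model \cite{HK} describes a group of individuals who adjust their opinions towards those of the others. Two features of real communication can slow down their agreement. One is that the exchange of information may be interrupted; conditions for consensus in this situation are given, for instance, in \cite{BF,BCGR}. The other is that information arrives late. For a positive influence function, a bounded transmission delay does not prevent consensus, whatever its size (see \cite{H,CP1}, and \cite{RC} for the Cucker-Smale model).

Continelli and Pignotti \cite{CP} combined the two features in the model
\begin{equation}\label{model}
\dot x_i(t)=\frac{\alpha(t)}{N-1}\sum_{j:j\ne i}\psi\big(x_i(t),x_j(t-\tau)\big)\big(x_j(t-\tau)-x_i(t)\big),\qquad i=1,\dots,N,
\end{equation}
where $0<\psi\le K$ and $0\le\alpha\le1$ are continuous. They assume that
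\begin{itemize}
\item[(WF)] there are $T,\bar\alpha>0$ and times $0=t_0<t_1<\cdots$, tending to infinity, with $t_n-t_{n-1}\le T$ and $\int_{t_{n-1}}^{t_n}\alpha\ge\bar\alpha$ for all $n$.
\end{itemize}
Their main result, \cite[Theorem 3.1]{CP}, is the exponential decay of the diameter $d(t)$ of the opinions. After the normalization $\tau\le t_n-t_{n-1}\le T$, the proof gives the rate
\[
-\frac1{3T}\ln\Big(1-e^{-2KT}\min\{e^{-K\tau},\psi_0\bar\alpha\}\Big),
\]
where $\psi_0$ is a lower bound for $\psi$ along the solution. For large delays this is at most of order $\tau^{-1}e^{-3K\tau}$.

Cicolani, Continelli and Pignotti extended the result to directed networks with pair-dependent weights and delays \cite{CCP1}, and recently to rooted networks with polynomially decaying weights \cite{CCP2}. When specialized to \eqref{model}, the gain per step in both papers contains the factor $e^{-K(2T+3\tau)}/(N-1)$. General connectivity conditions for delayed consensus, going beyond uniform excitation, are due to Proskurnikov and Calafiore \cite{PC}. As far as we know, the true dependence of the rate on the delay has not been determined for \eqref{model}.

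In this paper we determine it for large delays. We keep the setting of \eqref{model}, so general networks and variable delays are not considered. We drop (WF) and measure time by $A(t)=\int_0^t\alpha$. Fix $0<\psi_*<K$, and let $\Gamma_N(\tau)$ be the infimum of
\[
\liminf_{t\to\infty}\frac{-\ln d(t)}{A(t)}
\]
over all weights with $A(\infty)=\infty$, all continuous $\psi$ with $\psi_*\le\psi\le K$, and all solutions. We prove that $\Gamma_N(\tau)/\gamma_N^*\to1$ as $\tau\to\infty$, uniformly in $N$, where
\begin{equation}\label{gstar}
\gamma_N^*=\gamma_N^*(K,\tau):=
\begin{cases}
\dfrac2\tau\,e^{-K\tau},&N=2,\\[3mm]
2\sqrt{\dfrac{eK}{\tau}}\;e^{-K\tau/2},&N\ge3.
\end{cases}
\end{equation}
The slow examples have continuous periodic weights, hence they satisfy the hypotheses of \cite{CP}. For $N=2$ they have a constant influence function. For $N\ge3$, a constant influence function suffices to make the convergence to the limit opinion this slow. To make $d(t)$ itself this slow, we use a function that is not Lipschitz at one point, and Remark \ref{lip} shows that this is necessary. We also prove an explicit estimate, valid for every delay and every time, whose rate has the order \eqref{gstar} as $\tau\to\infty$.

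Several tools come from earlier work. The invariance of the convex hull and the stepwise contraction of the diameter of the history are those of \cite{H,RC,CP1,CP}, and we estimate each step by an overlap argument of Doeblin-Dobrushin type. The sharp constant for $N\ge3$ comes from the equation $\dot y(t)=\alpha(t)(y(t-\tau)-y(t))$; convergence to constants for equations of this kind is a classical subject \cite{Kr,AH}. Lemma \ref{structure} is an elementary case of the non-increase of the number of sign changes in delay equations \cite{MPS}, and Lemma \ref{diff} refines Halanay's argument \cite{Hal}. Our slow solutions are square waves locked to the period of the weight. A similar locking, caused by a periodic delay, underlies the laminar chaos of \cite{MOR}.

In Section 2 we prove the explicit estimate. In Section 3 we obtain the asymptotic rate \eqref{gstar}. In Section 4 we show that it is optimal, and that for two agents even a slight modulation of the weight can make consensus exponentially slow in $\tau$. Section 5 extends the explicit estimate to the continuum model.

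\section{The Hegselmann-Krause model with an arbitrary weight}
Let $N\ge2$ and $\tau\ge0$. Throughout, $\alpha:[0,\infty)\to[0,1]$ is measurable, and $\psi:\R^d\times\R^d\to(0,K]$ is continuous. A solution consists of continuous functions $x_i:[-\tau,\infty)\to\R^d$ which are locally absolutely continuous on $[0,\infty)$ and satisfy \eqref{model} there almost everywhere. We set
\[
A(s,t):=\int_s^t\alpha,\qquad M^0:=\max_i\max_{s\in[-\tau,0]}|x_i(s)|,\qquad \psi_0:=\min_{|y|,|z|\le M^0}\psi(y,z),
\]
and $A(t):=A(0,t)$, with $A(t):=0$ for $t<0$. The diameter of the opinions and the diameter of their history are
\[
d(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad D(t):=\max_{i,j}\max_{r,s\in[t-\tau,t]}|x_i(r)-x_j(s)|.
\]

\begin{thm}\label{explicit}
Let $\alpha:[0,\infty)\to[0,1]$ be measurable, and let $\psi$ be continuous with $0<\psi\le K$. Then every solution of \eqref{model} satisfies
\begin{equation}\label{est}
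d(t)\le D(t)\le 2D(0)\,e^{-\gamma A(t)},\qquad t\ge0,
\end{equation}
with
\begin{equation}\label{g2}
\gamma=\frac{\psi_0}{8}\,\frac{e^{-K\tau}}{1+K\tau}.
\end{equation}
If $N\ge3$, then \eqref{est} also holds with
\begin{equation}\label{g3}
\gamma=\frac{\psi_0^2}{32eK}\,\frac{e^{-K\tau/2}}{\sqrt{1+K\tau}}.
\end{equation}
\end{thm}

\subsection{Proof of Theorem \ref{explicit}}
Replacing $t$ by $Kt$, we may assume that $K=1$. The delay becomes $K\tau$, which we again call $\tau$, and $\psi_0$ becomes $\rho:=\psi_0/K\le1$.

\begin{lem}\label{hull}
Let $S\ge0$. For $t\ge S-\tau$, every $x_i(t)$ lies in the convex hull of the points $x_j(s)$, $1\le j\le N$, $s\in[S-\tau,S]$. In particular, $D$ is nonincreasing and $\psi\ge\rho$ along the solution.
\end{lem}
\begin{proof}
Given $v\in\R^d$, let $y_i=\langle x_i,v\rangle$, and let $M$ be the maximum of all the $y_j$ on $[S-\tau,S]$. Let $E(t)$ be the maximum of all the $(y_j-M)_+$ on $[S-\tau,t]$. By \eqref{model}, $\frac d{dt}(y_i-M)_+\le E(t)$ for a.e. $t\ge S$. Thus $E(t)\le\int_S^tE$, and $E=0$ by Gronwall's inequality. Since $v$ is arbitrary, the claim follows.
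\end{proof}

Fix $S\ge0$ and a unit vector $v$. Let $M$ and $m$ be the maximum and the minimum of all the $\langle x_j,v\rangle$ on $[S-\tau,S]$, and suppose that $M>m$. For $t\ge S-\tau$ define the nonnegative functions
\[
u_i^+(t):=\frac{M-\langle x_i(t),v\rangle}{M-m},\qquad u_i^-:=1-u_i^+,\qquad U^\pm:=\min_iu_i^\pm .
\]
Since $\rho\le\psi\le1$, the variation of constants formula gives, for $S\le r\le t$,
\begin{equation}\label{ui}
u_i^\pm(t)\ge e^{-A(r,t)}u_i^\pm(r)+\frac\rho{N-1}\sum_{l:l\ne i}\int_r^t\alpha(\sigma)e^{-A(\sigma,t)}u_l^\pm(\sigma-\tau)\,d\sigma .
\end{equation}
Consequently,
\begin{equation}\label{U}
U^\pm(t)\ge e^{-A(r,t)}U^\pm(r)+\rho\int_r^t\alpha(\sigma)e^{-A(\sigma,t)}U^\pm(\sigma-\tau)\,d\sigma .
\end{equation}

\begin{lem}\label{same}
If $N\ge3$, $t\ge S$ and $A(S,t)\ge1$, then $U^+(t)+U^-(t)\ge\rho/4$.
\end{lem}
\begin{proof}
Add the inequalities \eqref{ui} for $u_i^+$ and $u_j^-$, with $r=S$. At least $N-2$ indices $l$ occur in both sums, and $u_l^++u_l^-=1$. Hence
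\[
u_i^+(t)+u_j^-(t)\ge\rho\,\frac{N-2}{N-1}(1-e^{-1})\ge\frac\rho4.\qedhere
\]
\end{proof}

Next we compare opinions at two different times.

\begin{lem}\label{two}
Let $S\le s\le t\le s+\tau$ and $A(S,s)\ge2+\tau$. Then, for all $i,j$,
\begin{equation}\label{q2}
u_i^+(t)+u_j^-(s)\ge\frac\rho4e^{-\tau}.
\end{equation}
If $N\ge3$, then also
\begin{equation}\label{q3}
u_i^+(t)+u_j^-(s)\ge\frac{\rho^2}{16e}\,p,\qquad p:=\sqrt{1+\tau}\,e^{-\tau/2}.
\end{equation}
\end{lem}
\begin{proof}
Let $s_1$ and $t_1$ be the largest numbers with $A(s_1,s)=A(t_1,t)=1$. Then $s_1\le t_1$, $s_1-\tau\ge S$ and $A(S,s_1-\tau)\ge1$. Put
\[
L:=A(s,t)=A(s_1,t_1),\qquad g:=t_1-s_1\ge L.
\]
For $\sigma\in[t_1,t]$ we have $S\le\sigma-\tau\le s$ and
\begin{equation}\label{gap}
A(\sigma-\tau,s)\le A(t_1-\tau,s)\le1+(\tau-g)_+.
\end{equation}

\emph{Case I: $N=2$.} If $i=j$, then \eqref{q2} follows from $u_i^+(t)\ge e^{-\tau}u_i^+(s)$. If $i\ne j$, then \eqref{ui} and \eqref{gap} give
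\[
u_i^+(t)+u_j^-(s)\ge\int_{t_1}^t\alpha(\sigma)\Big(\frac\rho e\,u_j^+(\sigma-\tau)+e^{-1-\tau}u_j^-(\sigma-\tau)\Big)d\sigma\ge\rho e^{-1-\tau}.
\]

\emph{Case II: $N\ge3$.} Let $W:=\frac4\rho(U^+(t)+U^-(s))$. Lemma \ref{same} applies at all times from $s_1-\tau$ on, and we use it in three ways. First, $U^+(t)\ge e^{-L}U^+(s)$, so
\begin{equation}\label{W1}
W\ge e^{-L}.
\end{equation}
As $L\le\tau$, this proves \eqref{q2}. Second, by \eqref{U} and \eqref{gap},
\begin{equation}\label{W2}
W\ge\frac4\rho\int_{t_1}^t\alpha(\sigma)\Big(\frac\rho eU^++e^{-1-(\tau-g)_+}U^-\Big)(\sigma-\tau)\,d\sigma\ge\frac\rho e\,e^{-(\tau-g)_+}.
\end{equation}
Third, suppose that $L\ge1$, so that $s\le t_1$. For $\sigma\in[s_1,s]$, three applications of \eqref{U} yield
\begin{align*}
U^+(t)\ge\frac1eU^+(t_1)&\ge\frac\rho e\int_\sigma^{t_1}\alpha(r)e^{-(t_1-r)}U^+(r-\tau)\,dr\\
&\ge\frac\rho e\,e^{-(t_1-\sigma)}A(\sigma,t_1)\,U^+(\sigma-\tau)\ge\frac\rho e(L-1)e^{-g}\,U^+(\sigma-\tau).
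\end{align*}
Integrate this against $\alpha(\sigma)\,d\sigma$ on $[s_1,s]$, and add the inequality $U^-(s)\ge\frac\rho e\int_{s_1}^s\alpha(\sigma)U^-(\sigma-\tau)\,d\sigma$. Since $(L-1)e^{-g}\le1$, we obtain
\begin{equation}\label{W3}
W\ge\frac\rho e(L-1)e^{-g}.
\end{equation}

Note that $p\le\min\{1,2e^{-\tau/4}\}$. If $2g\ge\tau+\ln(1+\tau)$, then \eqref{W2} gives $W\ge\rho p/e$. If $L\le(5+\tau)/4$, then \eqref{W1} gives $W\ge e^{-5/4}p/2$. If neither condition holds, then \eqref{W3} gives $W\ge\rho p/(4e)$. In all cases $W\ge\rho p/(4e)$, which proves \eqref{q3}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{explicit}}]
Let $q\le1/4$ be the lower bound in \eqref{q2} or, if $N\ge3$, in \eqref{q3}. Put $\Lambda=2(1+\tau)$, and suppose that $A(S,S')=\Lambda$. Choose $i,j$, times $s\le t$ in $[S'-\tau,S']$ and a unit vector $v$ with $D(S')=\langle x_i(t)-x_j(s),v\rangle$. If $M=m$, then $D(S')=0$. Otherwise Lemma \ref{two} applies, and
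\[
D(S')=(M-m)\big(1-u_i^+(t)-u_j^-(s)\big)\le(1-q)D(S).
\]
By iteration and monotonicity,
\[
D(t)\le(1-q)^{\lfloor A(t)/\Lambda\rfloor}D(0)\le2D(0)e^{-qA(t)/\Lambda}.
\]
Returning to the original time scale gives \eqref{g2} and \eqref{g3}.
\end{proof}

\begin{oss}
Under (WF) we have $A(t)\ge\bar\alpha(t/T-1)$. Hence \eqref{est} gives exponential decay in $t$ at the rate $\gamma\bar\alpha/T$, which contains no factor exponentially small in $T$.

In general, \eqref{est} gives consensus whenever $A(\infty)=\infty$. No other weight guarantees consensus for every $\psi$. Indeed, $|\dot x_i|\le K\alpha D(0)$, so for constant initial histories $d(t)\ge(1-2KA(\infty))d(0)$, and $K$ can be taken small.
\end{oss}

\section{The asymptotic rate for large time delays}
We now improve \eqref{g2} and \eqref{g3}, for large times and delays, to the rate $\gamma_N^*$ defined in \eqref{gstar}. We use the convention $\ln0=-\infty$.

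\begin{thm}\label{sharp}
Let $0<\psi_*\le K$ and $\varepsilon\in(0,1)$. There is $\tau_0=\tau_0(\psi_*,\varepsilon)$ with the following property. Let $\tau\ge\tau_0$ and $N\ge2$, let $\alpha:[0,\infty)\to[0,1]$ be measurable with $A(\infty)=\infty$, and let $\psi$ be continuous with $0<\psi\le K$. Then every solution of \eqref{model} with $\psi_0\ge\psi_*$ satisfies
\[
\limsup_{t\to\infty}\frac{\ln d(t)}{A(t)}\le\limsup_{t\to\infty}\frac{\ln D(t)}{A(t)}\le-(1-\varepsilon)\gamma_N^*(K,\tau).
\]
\end{thm}

\subsection{Proof of Theorem \ref{sharp}}
We first treat scalar opinions with $\psi\equiv K=1$. Then the mean $y=\frac1N\sum_ix_i$ and each difference $\xi=x_i-x_j$ satisfy
\begin{align}
\dot y(t)&=\alpha(t)G(t),\qquad G(t):=y(t-\tau)-y(t),\label{mean}\\
\dot\xi(t)&=-\alpha(t)\Big(\xi(t)+\frac{\xi(t-\tau)}{N-1}\Big).\label{xi}
\end{align}
For a solution $y$ of \eqref{mean}, let $\omega(t)$ be its oscillation on $[t-\tau,t]$. Lemma \ref{hull}, applied with all $x_i=y$, shows that $\omega$ is nonincreasing. In the next two lemmas we assume that $\tau>1$ and that $y$ is Lipschitz and nondecreasing on $[-\tau,0]$.

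\begin{lem}\label{structure}
There are times $0\le z_0\le z_1\le\cdots$, with $z_0\le\tau$ and $z_{k+1}-z_k\le\tau$, such that for all $k\ge0$
\[
G(z_k)=0,\qquad(-1)^kG\ge0\ \text{ on }[z_k,z_{k+1}],\qquad z_k\le z_{k+2}-\tau\le z_{k+1}.
\]
Moreover, $\omega(z_{k+1})=|y(z_{k+1})-y(z_k)|$.
\end{lem}
\begin{proof}
Put $z_{-1}=0$. We construct the times $z_k$ so that
\begin{itemize}
\item[$(P_k)$] $G(z_k)=0$, $z_k-\tau\le z_{k-1}\le z_k$, and $(-1)^ky$ is nondecreasing on $[z_k-\tau,z_{k-1}]$ and nonincreasing on $[z_{k-1},z_k]$.
\end{itemize}
We have $G(0)\le0$. If $G<0$ on all of $[0,\tau]$, then $y$ is nonincreasing there and $G(\tau)\ge0$, a contradiction. So $G$ has a first zero $z_0$ in $[0,\tau]$, and $(P_0)$ holds.

Assume $(P_k)$, with $k$ even; for $k$ odd, replace $y$ by $-y$. Since $\dot G=-\alpha G+\dot y(\cdot-\tau)$ and $G(z_k)=0$, we have $G\ge0$ on $[z_k,z_{k-1}+\tau]$. If $G$ had no zero in $[z_{k-1}+\tau,z_k+\tau]$, it would be positive there. Then $y$ would be nondecreasing on $[z_k,z_k+\tau]$, giving $G(z_k+\tau)\le0$, a contradiction. Let $z_{k+1}$ be the first zero of $G$ in $[z_{k-1}+\tau,z_k+\tau]$. Then $G\ge0$ on $[z_k,z_{k+1}]$, and $(P_{k+1})$ holds. The formula for $\omega(z_{k+1})$ follows from $(P_{k+1})$.
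\end{proof}

We split the interval $[z_k,z_{k+1}]$ at the point $z_{k+2}-\tau$. The two parts have lengths
\[
w_k:=z_{k+2}-\tau-z_k,\qquad\ell_k:=z_{k+1}+\tau-z_{k+2}.
\]
These numbers lie in $[0,\tau]$, and for $k\ge1$
\begin{equation}\label{lengths}
w_k+\ell_k=z_{k+1}-z_k,\qquad\ell_{k-1}+w_k+\ell_k=\tau.
\end{equation}
We also set $\omega_k:=\omega(z_{k+1})$ and
\[
\Delta_k:=\omega_{k-1}-\omega_k=(-1)^k\big(y(z_{k-1})-y(z_{k+1})\big)\ge0,\qquad W_{k,m}:=\sum_{j=0}^{m-1}w_{k-2j}.
\]
The following lemma bounds the loss of amplitude $\Delta_k$ from below in terms of the lengths. The weight no longer appears in it.

\begin{lem}\label{loss}
Let $n\ge1$ and $k\ge2n+2$. With the convention $0^0=1$,
\[
\Delta_k+\frac1\tau\sum_{m=1}^n\Delta_{k-2m}\ge\omega_{k+1}F_k,\qquad F_k:=\sum_{m=0}^n\frac{(\ell_k-\ln\tau)_+^m}{m!}\,e^{-\ell_k-W_{k,m}}.
\]
\end{lem}
\begin{proof}
For $k\ge0$ define
\[
r_k(s):=(-1)^k\big(y(z_{k+1})-y(z_k+w_k+s)\big),\qquad0\le s\le\ell_k,
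\]
and $r_k(s):=0$ for $s>\ell_k$. Then $r_k\ge0$ and $r_k(\ell_k)=0$. Also $r_k(0)=\omega_{k+1}$, because $G(z_{k+2})=0$.

Let $k\ge2$ and $t=z_k+w_k+s$ with $0\le s\le\ell_k$. Then $t-\tau=z_{k-2}+w_{k-2}+(s+w_k)\le z_k$, so that
\[
(-1)^k\big(y(z_{k-1})-y(t-\tau)\big)\ge r_{k-2}(s+w_k).
\]
Indeed, this is an equality if $t-\tau\le z_{k-1}$; otherwise the left side is nonnegative and the right side is zero. It follows that
\[
0\le(-1)^kG(t)\le r_k(s)+\Delta_k-r_{k-2}(s+w_k).
\]
Since $\alpha\le1$, we get $r_k'(s)\ge-r_k(s)-\Delta_k+r_{k-2}(s+w_k)$ almost everywhere. Hence
\begin{equation}\label{r}
r_k(s)\ge\omega_{k+1}e^{-s}-\Delta_k+\int_0^se^{\sigma-s}r_{k-2}(\sigma+w_k)\,d\sigma,\qquad0\le s\le\ell_k.
\end{equation}

Put $\Phi_{k,n}(s):=e^{-s}\sum_{m=0}^n\frac{s^m}{m!}e^{-W_{k,m}}$. This function is nonincreasing on $[0,\infty)$, since $W_{k,m}$ is nondecreasing in $m$. Moreover, $\Phi_{k,n}(s+w)\ge e^{-w}\Phi_{k,n}(s)$ for $w\ge0$. We claim that, for $n\ge0$ and $k\ge2n+2$,
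\begin{equation}\label{claim}
r_k(s)\ge\omega_{k+1}\Phi_{k,n}(s)-\sum_{m=0}^n\Delta_{k-2m},\qquad s\ge0.
\end{equation}
By monotonicity it suffices to consider $s\le\ell_k$. For $n=0$ the claim follows from \eqref{r}. Assume it for $n-1$, and let $0\le b\le s\le\ell_k$. Restrict the integral in \eqref{r} to $[0,b]$, and insert the claim for $r_{k-2}$. Using $\omega_{k-1}\ge\omega_{k+1}$ and $w_k+W_{k-2,m-1}=W_{k,m}$, we find
\[
r_k(s)\ge\omega_{k+1}e^{-s}\sum_{m=0}^n\frac{b^m}{m!}e^{-W_{k,m}}-\Delta_k-e^{-s}(e^b-1)\sum_{m=1}^n\Delta_{k-2m}.
\]
The choice $b=s$ completes the induction. The choice $s=\ell_k$, $b=(\ell_k-\ln\tau)_+$ proves the lemma, because then $e^{-s}(e^b-1)\le1/\tau$.
\end{proof}

We now sum these losses, using the constraint \eqref{lengths}.

\begin{lem}\label{scalar}
Let $\varepsilon\in(0,1)$. If $\tau$ is large enough, depending only on $\varepsilon$, there is $C=C(\tau)$ such that, for every weight and every solution of \eqref{mean},
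\[
\omega(t)\le C\omega(0)\exp\big(-(1-\varepsilon)\gamma_3^*(1,\tau)\,t\big),\qquad t\ge0.
\]
\end{lem}
\begin{proof}
On $[0,\tau]$ we have $|\dot y|\le\omega(0)$. So $y$ is there a difference of two nondecreasing Lipschitz functions, each with oscillation at most $\tau\omega(0)$. By linearity and a shift of time, it suffices to treat the solutions considered in Lemmas \ref{structure} and \ref{loss}.

Below, $o(1)$ denotes a function of $\tau$ alone that vanishes as $\tau\to\infty$, and $O_\tau(1)$ denotes a quantity bounded in terms of $\tau$ alone. Set
\[
n:=\lceil\ln\ln\tau\rceil,\qquad h:=\sqrt\tau\,e^{-\tau/2},\qquad\zeta:=\frac{2^{-n-1}}{n!}.
\]
Then $\zeta\ln\tau\to0$ and $\zeta\tau\to\infty$. Fix $J\ge2n+2$ with $\omega_{J+1}>0$, and let $k$ range over $2n+2,\dots,J$.

\emph{Step 1.} Put $\vartheta_j:=\ln(\omega_{j-1}/\omega_j)\ge0$ and $\Theta_k:=\sum_{j=k-2n}^{k+1}\vartheta_j$. For $k-2n\le j\le k$ we have $\Delta_j\le\omega_{j-1}\vartheta_j\le e^{\Theta_k}\omega_{k+1}\vartheta_j$. Thus Lemma \ref{loss} gives $F_k\le e^{\Theta_k}(\vartheta_k+\Theta_k/\tau)$. Distinguishing the cases $\Theta_k\le1/\tau$ and $\Theta_k>1/\tau$, we get
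\[
\min\{F_k,\tau^{-2}\}\le e^{1/\tau}(\vartheta_k+\Theta_k/\tau).
\]
Each $\vartheta_j$ occurs in at most $2n+2$ of the sums $\Theta_k$. Therefore
\begin{equation}\label{step1}
\sum_k\min\{F_k,\tau^{-2}\}\le(1+o(1))\ln\frac{\omega(0)}{\omega_{J+1}}.
\end{equation}

\emph{Step 2.} We bound the summands from below by an affine function of the lengths. Define
\[
L_k:=h\sum_{m=0}^n\frac{2^{-m}}{m!}(1+b_{k,m}),\qquad b_{k,m}:=\frac\tau2+\Big(m-\frac12\Big)\ln\tau-\ell_k-W_{k,m}.
\]
For large $\tau$ we have $L_k\le\tau h\le\tau^{-2}$. If $\ell_k\le\tau/2-2\ln\tau$, then $F_k\ge e^{-\ell_k}\ge\tau h$. Otherwise, with $c:=(1-6\tau^{-1}\ln\tau)^n=1-o(1)$,
\[
F_k\ge c\sum_{m=0}^n\frac{(\tau/2)^m}{m!}e^{-\ell_k-W_{k,m}}=ch\sum_{m=0}^n\frac{2^{-m}}{m!}e^{b_{k,m}}\ge cL_k.
\]
In both cases,
\begin{equation}\label{step2}
\min\{F_k,\tau^{-2}\}\ge cL_k.
\end{equation}

\emph{Step 3.} Let $Q$ be the number of indices $k$, and let $\Sigma:=\sum_kw_k$. By \eqref{lengths}, up to errors $O_\tau(1)$,
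\[
\sum_k\ell_k=\frac{Q\tau-\Sigma}2,\qquad\sum_kW_{k,m}=m\Sigma,\qquad z_{J+3}=\frac{Q\tau+\Sigma}2.
\]
Moreover, $\sum_{m=0}^n\frac{2^{-m}}{m!}=\sqrt e-o(1)$ and $\sum_{m=0}^n\frac{2^{-m}}{m!}(m-\frac12)=-\zeta$. Hence, for large $\tau$,
\begin{align*}
\sum_kL_k&=h\big((\sqrt e-o(1))Q-\zeta(Q\ln\tau-\Sigma)\big)+O_\tau(1)\\
&\ge(\sqrt e-o(1))\frac h\tau(Q\tau+\Sigma)+O_\tau(1)
=(1-o(1))\frac{2\sqrt e\,h}\tau\,z_{J+3}+O_\tau(1).
\end{align*}
Now $2\sqrt e\,h/\tau=\gamma_3^*(1,\tau)$. Together with \eqref{step1} and \eqref{step2}, this gives
\[
\omega(z_{J+2})=\omega_{J+1}\le C\omega(0)e^{-(1-\varepsilon)\gamma_3^*z_{J+3}},
\]
and the same is trivially true if $\omega_{J+1}=0$. This proves the estimate on each interval $[z_{J+2},z_{J+3}]$ with $J\ge2n+2$. These intervals cover $[z_{2n+4},\infty)$, since $z_{k+2}\ge z_k+\tau$. The remaining times are at most $(2n+5)\tau$, and they are covered by enlarging $C$.
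\end{proof}

\begin{lem}\label{diff}
Let $\varepsilon\in(0,1)$ and $\gamma=(1-\varepsilon)\gamma_N^*(1,\tau)$. If $\tau$ is large enough, depending only on $\varepsilon$, then the differences \eqref{xi} satisfy $|\xi(t)|\le e^{\gamma\tau}D(0)e^{-\gamma A(t)}$ for all $t\ge-\tau$.
\end{lem}
\begin{proof}
Let $H(t):=\max_{s\in[-\tau,t]}e^{\gamma A(s)}|\xi(s)|$. This function is locally Lipschitz on $[0,\infty)$, and $H(\tau)\le e^{\gamma\tau}D(0)$. Suppose that it is not constant on $[\tau,\infty)$. Then there is $z>\tau$ at which $H'(z)>0$, $A'(z)=\alpha(z)$ and \eqref{xi} holds. At this point $e^{\gamma A}|\xi|$ equals $H(z)>0$ and has derivative $H'(z)$. Divide $\xi$ by $\xi(z)$, so that $\xi(z)=1$. We obtain
\[
\xi(z-\tau)<-(N-1)(1-\gamma),\qquad|\xi(s)|\le e^{\gamma(A(z)-A(s))}\quad\text{for }s\le z.
\]
If $N\ge3$, this gives $2(1-\gamma)<e^{\gamma\tau}$, which is false for large $\tau$. If $N=2$, we integrate \eqref{xi} over $[z-\tau,z]$:
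\begin{align*}
1&=e^{-A(z-\tau,z)}\xi(z-\tau)-\int_{z-\tau}^z\alpha(\sigma)e^{-A(\sigma,z)}\xi(\sigma-\tau)\,d\sigma\\
&\le-(1-\gamma)e^{-\tau}+e^{\gamma\tau}\int_0^\tau e^{-(1-\gamma)a}\,da
\le-(1-\gamma)e^{-\tau}+\frac{e^{\gamma\tau}(1-e^{-\tau})}{1-\gamma}.
\end{align*}
Since $\gamma\tau=2(1-\varepsilon)e^{-\tau}$, the right side equals $1-(2\varepsilon+o(1))e^{-\tau}$. This is again a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
By Theorem \ref{explicit} and Lemma \ref{hull}, all opinions converge to a point $x_\infty$, and $K_\infty:=\psi(x_\infty,x_\infty)\in[\psi_*,K]$. For $S\ge0$, let $\tilde x$ solve \eqref{model} for $t\ge S$ with $\psi$ replaced by the constant $K_\infty$, and with $\tilde x=x$ on $[S-\tau,S]$. Denote its diameters by $\tilde d$ and $\tilde D$.

Choose $\tau_0$ so that $\psi_*\tau_0$ exceeds $1$ and the thresholds of Lemmas \ref{scalar} and \ref{diff} for $\varepsilon/2$. After rescaling time by $K_\infty$, these lemmas apply to every scalar projection of $\tilde x$. The diameter $\tilde D(t)$ is at most the oscillation of the mean on $[t-\tau,t]$ plus twice the maximum of $\tilde d$ there. Also $t-S\ge A(S,t)$, and since $K_\infty\tau\ge1$,
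\[
\gamma_3^*(K_\infty,\tau)\ge\gamma_N^*(K_\infty,\tau)\ge\gamma_N^*(K,\tau)=:\gamma^*.
\]
We conclude that
\[
\tilde D(t)\le CD(S)e^{-(1-\varepsilon/2)\gamma^*A(S,t)},\qquad t\ge S,
\]
with $C$ independent of $S$.

Fix $\Lambda>0$ with $Ce^{-\varepsilon\gamma^*\Lambda/2}\le1/2$, and let $A(S,S')=\Lambda$. Let $\eta_S$ be the supremum of $|\psi(x_i(t),x_j(t-\tau))-K_\infty|$ over all $i,j$ and $t\ge S$. Then $\eta_S\to0$ as $S\to\infty$. The function $E(t):=\max_i\max_{[S-\tau,t]}|x_i-\tilde x_i|$ satisfies
\[
E(t)\le\int_S^t\alpha(\sigma)\big(2KE(\sigma)+\eta_SD(S)\big)\,d\sigma,
\]
so $E(S')\le\eta_S\Lambda e^{2K\Lambda}D(S)$. Therefore, for all large $S$,
\[
D(S')\le\tilde D(S')+2E(S')\le e^{-(1-\varepsilon)\gamma^*\Lambda}D(S).
\]
Iterating this inequality proves the theorem.
\end{proof}

\section{Optimality of the rate}
The weights in this section are continuous, periodic and not identically zero, so they satisfy (WF).

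\begin{thm}\label{optimal}
Let $\varepsilon\in(0,1)$, and let $K\tau$ be large enough, depending only on $\varepsilon$. For every $N\ge2$ and in every dimension, there are a continuous periodic weight with mean value at least $1-\varepsilon$, a continuous $\psi$ with $(1-\varepsilon)K\le\psi\le K$, and continuous initial data, for which the solution of \eqref{model} is unique and satisfies
\[
\limsup_{t\to\infty}\frac{\ln d(t)}{A(t)}\ge-(1+\varepsilon)\gamma_N^*(K,\tau).
\]
One can take $\psi\equiv K$ if $N=2$, and also for $N\ge3$ if $d(t)$ is replaced by $D(t)$.
\end{thm}

Theorems \ref{sharp} and \ref{optimal} together give $\Gamma_N(\tau)/\gamma_N^*\to1$, uniformly in $N$. They also show that, for fixed $\psi_0/K$, the rate \eqref{g2} for $N=2$ and the rate \eqref{g3} for $N\ge3$ are optimal in \eqref{est} up to a constant factor as $K\tau\to\infty$.

Our proof uses interruptions whose length grows like $\ln\tau$. Exponential slowness, with a smaller exponent, occurs even without interruptions.

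\begin{thm}\label{shallow}
Let $N=2$, $\psi\equiv K$ and $a\in(0,1)$. There is $c=c(a)>0$ such that, for all large $K\tau$, there are a continuous periodic weight with values in $[a,1]$ and a solution of \eqref{model} with $d(t)\ge D(0)/2>0$ at some time $t\ge K^{-1}e^{cK\tau}$.
\end{thm}

In particular, fixing the constants $\bar\alpha<T$ in (WF) does not lead to a consensus time polynomial in $\tau$ for all $N$: take $a=\bar\alpha/T$.

\subsection{Proof of Theorem \ref{optimal}}
It suffices to consider scalar opinions, since they can be placed on a coordinate axis, with $\psi$ depending only on that coordinate. We first work with interaction strength $1$ and large $\tau$. For $\nu\in\{1,2\}$ put
\[
w:=(3-\nu)\ln\tau,\qquad P:=\frac{\tau+w}\nu,\qquad\ell:=P-w.
\]
Let $\alpha$ be the $P$-periodic function on $\R$ given by
\[
\alpha(t)=\min\{1,\tau t,\tau(\ell-t)\}\ \text{ on }[0,\ell],\qquad\alpha(t)=0\ \text{ on }[\ell,P].
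\]
Its mean value is $(\ell-1/\tau)/P=1-o(1)$.

\begin{lem}\label{floquet}
There are $\lambda\in(0,1)$ and a nonzero $X\in C^1(\R)$ such that
\begin{equation}\label{X}
\dot X(t)=\alpha(t)\big((-1)^\nu X(t-\tau)-X(t)\big),\qquad X(t+P)=-\lambda X(t),
\end{equation}
and
\[
\frac1P\ln\frac1\lambda\le(1+o(1))\gamma_{\nu+1}^*(1,\tau).
\]
If $\nu=2$, then on $[0,\ell]$ we have $X(t-\tau)>\max\{0,X(t)\}$, and $X(t)/X(t-\tau)$ is strictly increasing.
\end{lem}
\begin{proof}
For $\kappa\in[0,1/\tau]$, let $Y=Y_\kappa$ vanish on $[-w,0]$ and solve
\[
Y'(s)=\alpha(s)B(s),\qquad B(s):=1+Y(s)-(1+\kappa)Y(s-w),\qquad0\le s\le\ell.
\]
Put $Z:=1+Y$ and $\theta:=1-(1+\tau^{-1/2})e^{-w}$. We claim that $B>\theta Z$ on $[0,\ell]$. This holds on $[0,w]$, where $B=Z\ge1$. Suppose that it holds on $[0,s)$ for some $s\in[w,\ell]$. Then $Z'\ge\theta\alpha Z$ there, and so, for large $\tau$,
\begin{equation}\label{Z}
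(1+\kappa)Z(s-w)\le(1+\kappa)e^{-\theta(w-1/\tau)}Z(s)<(1-\theta)Z(s).
\end{equation}
Here we used that $(1+\kappa)e^{-\theta(w-1/\tau)}=e^{-w}(1+O(\tau^{-1}\ln\tau))$. Hence $B(s)>\theta Z(s)$, and the claim follows by continuity. In particular, $Y\ge0$, $B\le Z$ and $Z(\ell)\ge e^{\theta(\ell-1/\tau)}$.

The continuous function $\kappa\mapsto\kappa Y_\kappa(\ell)$ vanishes at $0$ and exceeds $3$ at $1/\tau$. So we can fix $\kappa\in(0,1/\tau)$ with
\[
\kappa Y_\kappa(\ell)=1+(1+\kappa)^{1/\nu}.
\]
Set $\lambda:=(1+\kappa)^{-1/\nu}$ and $X(t):=1-\kappa Y(\ell-t)$ on $[0,P]$. Then $X(0)=-1/\lambda$ and $X(P)=1$, so the rule $X(t+P)=-\lambda X(t)$ extends $X$ continuously to $\R$. Since $\tau=\nu P-w$, for $t\in[0,\ell]$ we have
\[
(-1)^\nu X(t-\tau)-X(t)=(1+\kappa)X(t+w)-X(t)=\kappa B(\ell-t)>0.
\]
As $\alpha(\ell-t)=\alpha(t)$ on $[0,\ell]$, and $X$ is constant on $[\ell,P]$, equation \eqref{X} follows. Furthermore,
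\[
\frac1P\ln\frac1\lambda\le\frac\kappa\tau\le(2+o(1))\frac{e^{-\theta\ell}}\tau.
\]
If $\nu=1$, then $\theta\ell=\tau+o(1)$. If $\nu=2$, then $\theta\ell=\frac12(\tau-\ln\tau-1)+o(1)$. This proves the bound on $\lambda$.

Now let $\nu=2$. The function $X$ is nondecreasing on $[0,P]$, and $\kappa Z(\ell)\le3$. By \eqref{Z}, $X(w)\ge1-3(1-\theta)>0$, so $X(t-\tau)=(1+\kappa)X(t+w)>0$ on $[0,\ell]$. It remains to show that
\[
\dot X(t)X(t+w)-X(t)\dot X(t+w)>0,\qquad0<t<\ell.
\]
This is clear if $X(t)\le0$ or $t+w\ge\ell$. Otherwise $t\ge1/3$, because $X(0)<-1$ and $\dot X\le3$. Then $\alpha(t)=1$, and \eqref{Z} with $s=\ell-t$ gives
\[
\dot X(t+w)\le\kappa Z(s-w)<\kappa\theta Z(s)<\dot X(t).
\]
Since $0<X(t)\le X(t+w)$, the inequality follows.
\end{proof}

For $\nu=2$ and $\psi\equiv1$, the functions $x_i=X$ form a solution with slowly decaying $D(t)$, but with $d(t)=0$. We now perturb $\psi$ so as to keep one agent apart from the others.

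\begin{lem}\label{split}
Let $\nu=2$ and $\eta\in(0,1)$. There are a continuous $\psi:\R^2\to[1-\eta,1+\eta]$ and a positive $\delta\in C^1(\R)$, with $\delta(t+P)=\lambda^{1+\eta}\delta(t)$, such that for every $N$
\[
x_1=X+\delta,\qquad x_2=\dots=x_N=X
\]
is the unique solution of \eqref{model} with its initial data.
\end{lem}
\begin{proof}
Choose a smooth $P$-periodic function $\chi$ that vanishes on $[0,P]\setminus(1,2)$ and satisfies $\int_0^P(\chi-\alpha)=(1+\eta)\ln\lambda$. For a small $\delta_0>0$, put
\[
\delta(t):=\delta_0\exp\int_0^t(\chi-\alpha).
\]
Since $\alpha\chi=\chi$, we have $\dot\delta=\alpha(\chi-1)\delta$. Below, $c,C>0$ do not depend on $k$ or $\delta_0$.

On $J_k:=[kP,kP+\ell]$ we have $(-1)^k(X(t-\tau)-X(t))\ge c\lambda^k$, while $\delta(t)+\delta(t-\tau)\le C\delta_0\lambda^{(1+\eta)k}$. So, for small $\delta_0$,
\begin{equation}\label{small}
|\dot\delta|\le\tfrac12|\dot X|\le|\dot x_1|\qquad\text{on }[-2P,\infty),
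\end{equation}
and $x_1$ is monotone on each $[kP,(k+1)P]$, $k\ge-2$.

For $k\ge0$, as $t$ runs through $J_k$, the arguments of $\psi$ in \eqref{model} trace three compact arcs:
\begin{gather*}
\mathcal A_k=\{(X(t),X(t-\tau))\},\qquad\mathcal B_k=\{(X(t),x_1(t-\tau))\},\\
\mathcal C_k=\{(x_1(t),X(t-\tau))\}.
\end{gather*}
Direct substitution shows that \eqref{model} holds provided that, at the point $(y,z)$ with parameter $t$,
\begin{equation}\label{need}
(\psi(y,z)-1)(z-y)=
\begin{cases}
0&\text{on }\mathcal A_k,\\
-\delta(t-\tau)&\text{on }\mathcal B_k,\\
\chi(t)\delta(t)&\text{on }\mathcal C_k.
\end{cases}
\end{equation}
We have to check that these prescriptions are compatible.

\emph{Different values of $k$.} We have $\mathcal A_k=(-\lambda)^k\mathcal A_0$. By Lemma \ref{floquet}, $\mathcal A_0$ misses the diagonal $\{y=z\}$ and meets each line through the origin at most once. Hence it has positive distance from the closed set $\{y=z\}\cup\bigcup_{k\ge1}\mathcal A_k$. Let $\mathcal U$ be the open neighbourhood of $\mathcal A_0$ whose radius is a third of this distance. The sets $\mathcal U_k:=(-\lambda)^k\mathcal U$ are pairwise disjoint, and $|z-y|\ge c\lambda^k$ on $\mathcal U_k$. For small $\delta_0$, every $\mathcal U_k$ contains the three arcs with index $k$.

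\emph{A fixed value of $k$.} The arc $\mathcal A_k$ is the graph of a nondecreasing function $h_k$, which is strictly increasing near $X(kP+[1,2])$. The points of $\mathcal B_k$ have the form $(a,h_k(a)+b)$, and those of $\mathcal C_k$ have the form $(a+b,h_k(a))$, with $b>0$. By monotonicity, $\mathcal B_k$ is disjoint from $\mathcal A_k\cup\mathcal C_k$. By strict monotonicity, the part $\mathcal C_k'$ of $\mathcal C_k$ with $t\in kP+[1,2]$ is disjoint from $\mathcal A_k$. So there are Lipschitz functions $\phi_k,\tilde\phi_k:\R^2\to[0,1]$, supported in $\mathcal U_k$, with
\[
\phi_k=1\text{ on }\mathcal B_k,\quad\phi_k=0\text{ on }\mathcal A_k\cup\mathcal C_k,\qquad\tilde\phi_k=1\text{ on }\mathcal C_k',\quad\tilde\phi_k=0\text{ on }\mathcal A_k\cup\mathcal B_k.
\]

\emph{Definition of $\psi$.} There are Lipschitz functions $f_k,g_k$ on $\R$, bounded by $C\delta_0\lambda^{(1+\eta)k}$, such that
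\[
f_k(x_1(t-\tau))=\delta(t-\tau),\qquad g_k(x_1(t))=\chi(t)\delta(t),\qquad t\in J_k.
\]
For $f_k$ this follows from \eqref{small}, since $J_k-\tau\subset[(k-2)P,(k-1)P]$. For $g_k$ it holds because $x_1$ is strictly monotone on $J_k$ and $\dot x_1\ne0$ on $kP+[1,2]$. Set
\[
\psi(y,z):=1+\frac{\tilde\phi_k(y,z)g_k(y)-\phi_k(y,z)f_k(z)}{z-y}\qquad\text{on }\mathcal U_k,\ k\ge0,
\]
and $\psi:=1$ elsewhere. Then \eqref{need} holds, and $\psi$ is locally Lipschitz away from the origin. On $\mathcal U_k$ we have $|\psi-1|\le C\delta_0\lambda^{\eta k}$. Thus $\psi$ is continuous at the origin, and $|\psi-1|\le\eta$ for small $\delta_0$.

Finally, the arcs avoid the origin, and $\alpha=0$ outside the intervals $J_k$. Hence the solution is unique.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{optimal}}]
For $N=2$, apply Lemma \ref{floquet} with $\nu=1$ and delay $K\tau$. Take $\psi\equiv K$, the weight $\alpha(Kt)$, and $x_1(t)=-x_2(t)=X(Kt)$. Then $d(kP/K)=\lambda^kd(0)>0$ and $A(kP/K)=(1-o(1))kP/K$, which gives the claim. For $N\ge3$, the statement about $D(t)$ follows in the same way, with $\nu=2$ and all $x_i(t)=X(Kt)$.

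To treat $d(t)$ for $N\ge3$, let $\eta=(K\tau)^{-2}$ and $K'=K/(1+\eta)$. Apply Lemma \ref{split} with delay $K'\tau$, and rescale time by $K'$. The influence function becomes $K'\psi$, which takes values in $[(1-2\eta)K,K]$, and $d(t)=\delta(K't)$. Therefore
\[
\lim_{t\to\infty}\frac{-\ln d(t)}{A(t)}\le(1+o(1))\gamma_3^*(K',\tau)=(1+o(1))\gamma_3^*(K,\tau),
\]
because $K'\tau=K\tau+o(1)$.
\end{proof}

\begin{oss}\label{lip}
For $N\ge3$, the lack of Lipschitz regularity at the limit point cannot be avoided. Use the notation of the proof of Theorem \ref{sharp}, and suppose that $\psi$ is Lipschitz near $(x_\infty,x_\infty)$. The Lipschitz constant of $(\psi(y,z)-K_\infty)(z-y)$ then tends to zero on shrinking neighbourhoods of that point. Subtracting two of the equations \eqref{model}, we find that $\xi=x_i-x_j$ satisfies, as $t\to\infty$,
\[
\frac d{dt}|\xi(t)|\le\alpha(t)\Big(-(K_\infty-o(1))|\xi(t)|+\big(\tfrac12K_\infty+o(1)\big)|\xi(t-\tau)|\Big).
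\]
The argument of Lemma \ref{diff} gives $d(t)=O(e^{-\gamma A(t)})$ for every $\gamma>0$ with $\gamma+\frac12K_\infty e^{\gamma\tau}<K_\infty$, which allows $\gamma$ of order $1/\tau$. So the agents eventually approach each other faster. By Theorem \ref{optimal}, they may still oscillate together with an amplitude that decays only at the rate $(1+o(1))\gamma_N^*$.
\end{oss}

\subsection{Proof of Theorem \ref{shallow}}
\begin{proof}
We may assume that $K=1$ and that the opinions are scalar. Fix $w\in(1,1/a)$, and then $\theta\in(0,1)$ so small that
\[
a(e^{\theta w}-1)\le\theta\le1-e^{-\theta w}.
\]
Let $R:=\tau/4\ge w$, $P:=\tau+w$ and $s_k:=kP-\tau/2$. Choose a continuous $P$-periodic function $\beta$ with values in $[a,1]$, equal to $1$ on $[-R,0]$ and to $a$ on $[1,R]$. Take $\alpha(t)=\beta(t+\tau/2)$, and the initial data $x_1\equiv1$, $x_2\equiv0$. Then $D(0)=1$. By \eqref{xi}, the functions $u_k(s):=(-1)^k(x_1-x_2)(s_k+s)$ satisfy
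\[
u_k'(s)=\beta(s)\big(u_{k-1}(s+w)-u_k(s)\big),\qquad|s|\le R,\ k\ge1.
\]
Also $|u_k|\le1$, and $u_0=1$ on $[-R,R+w]$.

Put $b:=2e^{-\theta R}$, $V(s):=b(e^{\theta s}+e^{-\theta s})$ and $\sigma:=4b/a^2$. For $|s|\le R$,
\begin{multline*}
\beta(s)\big(V(s+w)-V(s)\big)-V'(s)\\
=be^{\theta s}\big[\beta(s)(e^{\theta w}-1)-\theta\big]+be^{-\theta s}\big[\theta-\beta(s)(1-e^{-\theta w})\big]\le\frac{4b}a\le\beta(s)\sigma.
\end{multline*}
Indeed, the first bracket is at most $1/a$ and is nonpositive for $s\ge1$, while the second is at most $1$ and is nonpositive for $s\le0$. Hence $v_k:=u_k-1+V+k\sigma$ satisfies
\[
v_k'(s)\ge\beta(s)\big(v_{k-1}(s+w)-v_k(s)\big),\qquad|s|\le R.
\]
Since $V(s)\ge2$ for $|s|\ge R$, we have $v_k\ge0$ at $-R$ and on $[R,R+w]$. As $v_0=V\ge0$, induction gives $v_k\ge0$ on $[-R,R+w]$ for all $k$. In particular,
\[
d(s_k)\ge u_k(0)\ge1-2b-k\sigma.
\]
Take $k=\lfloor1/(4\sigma)\rfloor$. For large $\tau$ we get $d(s_k)\ge1/2$ and $s_k\ge e^{\theta\tau/5}$.
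\end{proof}

\section{The continuum model}
The mean-field counterpart of \eqref{model} is
\begin{equation}\label{pde}
\partial_t\mu_t+\operatorname{div}(F_t\mu_t)=0,\qquad F_t(x)=\alpha(t)\int_{\R^d}\psi(x,y)(y-x)\,d\mu_{t-\tau}(y).
\end{equation}
Let $\tau>0$, and let $\psi$ be Lipschitz with $0<\psi\le K$. The initial datum $(\mu_s)_{s\in[-\tau,0]}$ is a weakly continuous curve of probability measures supported in a ball $\{|x|\le M^0\}$, and $\psi_0$ is defined as in Section 2. We consider the solution given by the method of steps, for which $\mu_t$ is the image of $\mu_0$ under the flow of $F$. Let $D(t)$ be the diameter of $\bigcup_{s\in[t-\tau,t]}\operatorname{supp}\mu_s$.

\begin{thm}
Under these assumptions, for every measurable $\alpha:[0,\infty)\to[0,1]$, the solution of \eqref{pde} satisfies
\[
\operatorname{diam}(\operatorname{supp}\mu_t)\le D(t)\le2D(0)e^{-\gamma A(t)},\qquad t\ge0,
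\]
with $\gamma$ given by either \eqref{g2} or \eqref{g3}.
\end{thm}
\begin{proof}
We follow Section 2, with the characteristics issued from $\operatorname{supp}\mu_0$ in place of the agents, and with suprema and infima in place of maxima and minima. The proof of Lemma \ref{hull} is unchanged. Inequality \eqref{ui} holds along each characteristic, with the average over $l\ne i$ replaced by $\int u^\pm\,d\mu_{\sigma-\tau}$, where $u^+(x)=(M-\langle x,v\rangle)/(M-m)$ and $u^-=1-u^+$. These two integrals add up to $1$, which gives Lemma \ref{same}. They are at least $U^\pm(\sigma-\tau)$, which gives \eqref{U}. Case II of Lemma \ref{two} and the final iteration use nothing else.
\end{proof}

\end{document}
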